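# Exact local minimax risk for self-selected interval data with informative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract** In a survey with self-selected intervals, each respondent states an interval containing his or her value and then picks one of at most $m$ sub-intervals. We determine how accurately the whole distribution function can be estimated when the split points may be chosen freely and sequentially. We assume a bounded range, rounded endpoints and truthful answers to both questions, and we work locally around a law with a positive, piecewise continuous density. For fixed $m\ge3$, the local minimax risk in supremum norm is asymptotically
$$\frac1{2\pi}\sqrt{\frac{\kappa_\beta\,\log^3n}{(m-2)\,n}} .$$
Here $\beta\ge0$ is the assumed Hölder smoothness of the unknown selection mechanism, and $\kappa_\beta$ is given by an explicit convex program. For an unrestricted mechanism it is the largest eigenvalue of a matrix of Hellinger affinities. If noninformative censoring is assumed, it is replaced by a constant that can be smaller by an arbitrarily large factor. Two-stage procedures that use $\beta$, but no knowledge of the law, come arbitrarily close to the bound. With $m=2$, no design improves on the order $n^{-1/3}$.

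**Keywords** Informative interval censoring · Self-selected intervals · Optimal design · Exact minimax constant · Log-correlated Gaussian field

## 1 Introduction

Someone who is asked what a week's groceries cost may well reply "between 80 and 120". Belyaev and Kriström (2010) proposed recording such answers as they are given, without offering brackets. The difficulty is that the choice of interval can depend on where the true value lies within it. The censoring is then informative, and the estimator of Turnbull (1976) can be biased.

Belyaev and Kriström (2012, 2015) therefore added a second question, in which the respondent selects a part of the stated interval. Since long lists of options are impractical, Angelov and Ekström (2017) allowed only two or three parts. They proved consistency of a maximum likelihood estimator of the distribution function on the grid of rounded endpoints, and left the theoretical study of accuracy open. Later work treated parametric models (Angelov and Ekström 2019) and quantile regression (Angelov et al. 2024). Three questions underlie this line of research. How should the stated interval be split? What is each additional option worth? How much is lost by not assuming noninformative censoring?

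For noninformative censoring with inspection times drawn from a fixed regular density, the pointwise rate is $n^{-1/3}$ with one inspection and at best $(n\log n)^{-1/3}$ with two (see Birgé 1999; Groeneboom and Ketelaars 2011). Adaptively chosen thresholds do not remove the cube root when the whole distribution is estimated (Paes Leme et al. 2023). Dai et al. (2026) observed that questions about narrow intervals have answers of small variance. They showed that $O(\epsilon^{-2}\log^4(1/\epsilon))$ such questions give accuracy $\epsilon$ in Lévy distance. Our design uses the same observation.

Related logarithmic factors occur in differential privacy. Liu et al. (2026) found the order $\log^2n/n$ for the integrated squared error of a locally private distribution function, using an information budget shared among scales. For private partial sums, the factor $1/\pi$ appears in the root mean squared error (Henzinger et al. 2023), and the exponent $3/2$ in the maximal error (Bairaktari et al. 2026). None of these problems involves a selection mechanism.

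In this paper we answer the three questions for estimation of the whole distribution function in supremum norm. Under the assumptions of Sects. 2 and 3, we find the local minimax risk over all sequential designs and all estimators, including its constant. The risk is governed by two ranges of scales. If the mechanism has smoothness $\beta$, then at scales above $n^{-1/(2+2\beta)}$ it is effectively unrestricted, and at smaller scales it is effectively known. Both ranges contribute to the leading term, and the optimal design divides the respondents between them according to the intervals they stated.

Section 2 describes the sampling scheme and Sect. 3 the model. Section 4 contains the main theorem and the estimator. Examples are given in Sect. 5 and limitations are discussed in Sect. 6. All proofs are in the Appendix.

## 2 Sampling scheme

The quantity of interest $X$ takes values in $(0,1]$. Let $0=d_0<\dots<d_k=1$ be the possible rounded endpoints, and call $\mathbf v_j=(d_{j-1},d_j]$ the *cells*. Let $\mathbf u_1,\dots,\mathbf u_M$ be a known list of intervals that have such endpoints and cover $(0,1]$. It may be the list of all of them.

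The $n$ respondents are interviewed in turn. At the first question (Qu1), respondent $i$ states an interval $\mathbf u_{H_i}$ containing $X_i$. At the second question (Qu2), this interval is split into at most $m$ sub-intervals, and the respondent names the one containing $X_i$.

An *$m$-split design* is any rule for choosing the split points from $H_i$, all earlier questions and answers, and independent randomization. Pilot respondents are counted in $n$.

*Remark 1* Angelov and Ekström (2017) split only at the points $d_j$, which identifies the distribution function only there. We allow arbitrary split points. On the other hand, we assume that everybody answers Qu2.

## 3 Statistical model

The pairs $(X_i,H_i)$ are i.i.d. Their law $P$ is determined by the density $f$ of $X$, with distribution function $F$, and the *selection mechanism*
$$w_h(x)=\mathrm P(H=h\mid X=x),\qquad w_h=0\text{ outside }\mathbf u_h .$$
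The censoring is *noninformative* if each $w_h$ is constant on $\mathbf u_h$.

Let $\|g\|_0=\|g\|_\infty$ be the supremum norm. For $\beta>0$, let $\|g\|_\beta$ be the maximum over the cells of the usual Hölder norm of order $\beta$, which involves $\lceil\beta\rceil-1$ derivatives. Jumps at the points $d_j$ are thus allowed. We fix a law $P^0=(f^0,w^0)$ satisfying the following condition.

**Assumption A** The functions $f^0$ and $w_h^0$ are uniformly continuous on each cell, $\inf f^0>0$, and $\|w^0_h\|_\beta<\infty$.

For $\rho>0$, define the neighbourhood and the minimax risk
$$\mathcal P_\beta(\rho)=\{P:\ \|f-f^0\|_\infty\le\rho,\ \max_h\|w_h-w_h^0\|_\beta\le\rho\},$$
$$R_n(\beta,\rho)=\inf\ \sup_{P\in\mathcal P_\beta(\rho)}\mathrm E_P\|\widehat F-F\|_\infty .$$
The infimum is over all $m$-split designs and all estimators. No smoothness is imposed on $f$, and for $\beta=0$ none is imposed on the mechanism.

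We now define the constant. Put
$$p_h=fw_h,\qquad r_h=w_h/f,\qquad a_1=\frac1{1+\beta},\qquad a_2=1-a_1 .$$
An *allocation* is a family of nonnegative functions $\alpha_{1h},\alpha_{2h}$ on $(0,1]$ with $\int(\alpha_{1h}+\alpha_{2h})\le1$ for each $h$. It describes where a respondent who stated $\mathbf u_h$ is asked about wide and about narrow sub-intervals, respectively. Set
$$\sigma_1^2=a_1\sum_h\frac{p_h}{\alpha_{1h}},\qquad \sigma_2^2=\frac{a_2}{\sum_hr_h\alpha_{2h}},\qquad
\sqrt{\kappa_\beta(P)}=\inf_\alpha\ \operatorname*{ess\,sup}_x\ \{a_1\sigma_1(x)+a_2\sigma_2(x)\}.\tag{1}$$
Here $0/0=0$, and a term with $a_b=0$ is omitted. We define $\kappa_\infty$ by taking $a_1=0$, $a_2=1$.

**Proposition 1** *Let $f$ be bounded and bounded away from zero.*

(i) *$\kappa_0$ is the largest eigenvalue of the matrix $A_{hg}=\int\sqrt{p_hp_g}$.*

(ii) *For every $\beta$, $\ 1/M\le\kappa_\infty\le\kappa_\beta\le\big(a_1\kappa_0^{1/3}+a_2\kappa_\infty^{1/3}\big)^3\le1$.*

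(iii) *If the censoring is noninformative, with $w_h$ denoting the constant value on $\mathbf u_h$, then*
$$\kappa_\infty=\max_U\frac{\mathrm P(X\in U)}{\sum_{h:\,\mathbf u_h\cap U\ne\emptyset}w_h},$$
*where $U$ ranges over the nonempty unions of cells.*

## 4 Estimation

### 4.1 The minimax risk

For $m\ge3$, write
$$\nu=m-2,\qquad s_n=\frac1{2\pi}\sqrt{\frac{\log^3n}{\nu n}} .$$

**Theorem 1** *Fix $m\ge3$ and $0\le\beta<\infty$, and let Assumption A hold. Then*
$$\lim_{\rho\downarrow0}\liminf_{n\to\infty}\frac{R_n(\beta,\rho)}{s_n}=\lim_{\rho\downarrow0}\limsup_{n\to\infty}\frac{R_n(\beta,\rho)}{s_n}=\sqrt{\kappa_\beta(P^0)} .$$

**Corollary 1** *Suppose in addition that $w^0$ is noninformative, with $w_h^0>0$ on $\mathbf u_h$. If the neighbourhood is restricted to noninformative mechanisms, or even to $w=w^0$, then both limits equal $\sqrt{\kappa_\infty(P^0)}$.*

The sample size needed for a given small error is therefore asymptotically proportional to $\kappa_\beta/(m-2)$. In the setting of the corollary, replacing the assumption of noninformative censoring by smoothness $\beta$ multiplies that sample size by $\kappa_\beta/\kappa_\infty$.

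Only the $m-2$ inner options of Qu2 count, and without an inner option the rate changes. The next statement adapts the known argument for threshold questions (Paes Leme et al. 2023).

**Proposition 2** *Let $m=2$ and let Assumption A hold. Then $\liminf_n n^{1/3}R_n(\beta,\rho)>0$ for every $\rho>0$, even if $w=w^0$ is known.*

### 4.2 A two-stage procedure

Fix $\eta\in(0,1)$. The odd function $\Lambda(t)=\log|(t+\frac12)/(t-\frac12)|$ is $\pi$ times the Hilbert transform of the indicator of $[-\frac12,\frac12]$, so $\|\Lambda\|_{L^2}=\pi$. By approximating $\Lambda/\pi^2$, choose a smooth, odd, compactly supported $\omega$ with
$$\int\omega\Lambda=1,\qquad\|\omega\|_{L^2}\le(1+\eta)/\pi .$$
Let
$$\Omega(z)=\int_{-1/2}^{1/2}\omega(z+s)\,ds,\qquad \Psi(z)=\int_{-\infty}^z\frac{\Omega(s)}s\,ds.$$
Then $\Psi'$ is smooth and compactly supported, and $\int\Psi'=\int\omega\Lambda=1$.

Divide each cell into $J=\lceil\log\log n\rceil$ equal *bins*. Put
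$$\delta_*=n^{-a_1/2},\qquad\delta_0=(\log n)^{-1/4},\qquad\delta_1=\delta_*/\log^5n,\qquad\delta_2=n^{-1/2}\log n .$$
For $b=1,2$, let $\ell_b=\log(\delta_{b-1}/\delta_b)$ and $\Theta_b(z)=\Psi(z/\delta_b)-\Psi(z/\delta_{b-1})$. If $\beta=0$, take $\delta_1=\delta_2$, and omit the index $b=2$, the estimate of $w$ and the correction $\Gamma$ below.

*Pilot stage.* This stage uses $o(n)$ respondents.

1. For each dyadic interval of length $2^{-j}$, $0\le j\le\lceil\frac12\log_2n\rceil$, ask $\lceil n2^{-j}/\log^2n\rceil$ respondents whether it contains $X$. Adding relative frequencies along binary expansions gives step functions $\widetilde F_h$ that estimate $F_h(x)=\mathrm P(H=h,X\le x)$. Put $\widetilde F=\sum_h\widetilde F_h$.

2. For each bin $I$, ask $\lceil n/\log n\rceil$ respondents whether $X\le[T]_I$. Here $T$ is uniform on $[-1,2]$, and $[T]_I$ is the nearest point of the closure of $I$. For $x\in I$, let $\widehat F_0(x)$ be the average of $3\delta_0^{-1}\Psi'((x-T)/\delta_0)\,\mathbb 1\{X\le[T]_I\}$.

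*Allocation.* On a bin $I$, let $\widehat p_h$ be the positive part of the increment of $\widetilde F_h$ over $I$, divided by $|I|$. Let $\widehat r_h=\widehat p_h/(\sum_g\widehat p_g)^2$. Solve (1) for these data, choosing a solution that is constant on bins and satisfies $\sigma_1\ge\sigma_2$ (Lemma 1). Then replace it by
$$\frac{\alpha_{1h}+\eta}{1+(M+1)\eta},\qquad\frac{\alpha_{2h}+\eta\sum_g\alpha_{2g}}{1+(M+1)\eta}.\tag{2}$$

*Estimate of the mechanism.* For $x\in I$, let $N_x=I\cap[x-\delta_*,x+\delta_*]$. Let $\widehat w_{h,x}$ be the polynomial of degree less than $\beta$ satisfying
$$\int_{N_x}q\,\widehat w_{h,x}\,d\widetilde F=\int_{N_x}q\,d\widetilde F_h$$
for all polynomials $q$ of degree less than $\beta$. Put $\widehat D_x=\sum_h\alpha_{2h}(I)\widehat w_{h,x}$.

*Main stage.* A respondent with $H=h$ is assigned to the pair $(I,b)$ with probability $|I|\alpha_{bh}(I)$. Draw a width $\Delta$ with density $1/(\ell_b\delta)$ on $[\delta_b,\delta_{b-1}]$. Independently, draw $T$ uniformly from $I^+$, the bin $I$ extended to the left by $\nu\delta_0$. Qu2 asks which, if any, of the adjacent intervals
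$$C_l=I\cap(T+(l-1)\Delta,\ T+l\Delta],\qquad l=1,\dots,\nu,$$
contains $X$. This needs at most $m$ options. For $x\in I$, define
$$Z_b(x)=\mathbb 1\{\text{assigned to }(I,b)\}\,\frac{\ell_b|I^+|}{\nu\Delta|I|}\sum_{l=1}^\nu\mathbb 1\{X\in C_l\}\,\omega\Big(\frac{x-T}\Delta-l+\frac12\Big),$$
$$Y_1(x)=\frac{Z_1(x)}{\alpha_{1H}(I)},\qquad Y_2(x)=\frac{Z_2(x)}{\widehat D_x(x)},\qquad
\Gamma(x)=\int_{N_x}\Theta_2(x-y)\Big(1-\frac{\widehat D_x(y)}{\widehat D_x(x)}\Big)d\widetilde F(y).$$
Answers about wide intervals are thus weighted separately for each stated interval, whereas answers about narrow intervals are pooled.

*Estimator.* At the positive multiples of $1/\lceil\sqrt n\rceil$, compute
$$\widehat F_0+\overline Y_1+\overline Y_2+\Gamma,$$
where the bars denote main-stage averages. Truncate to $[0,1]$, take running maxima, and extend to a step function $\widehat F$ with $\widehat F(0)=0$ and $\widehat F(1)=1$. If any step is undefined, return an arbitrary distribution function.

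**Theorem 2** *Under the conditions of Theorem 1, this procedure satisfies*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\beta(\rho)}\frac{\mathrm E_P\|\widehat F-F\|_\infty}{s_n}\le\sqrt{\kappa_\beta(P^0)}+C\sqrt\eta$$
*for all sufficiently small $\rho$. The constant $C$ depends only on $M$, and the procedure does not depend on $P^0$.*

## 5 Examples

If everybody states $(0,1]$, then $\kappa_\beta=1$. Theorem 1 then gives the exact local risk for ordinary interval censoring with $m-1$ optimally chosen inspection times.

If everybody states the cell containing $X$, as on a range card, Proposition 1 gives $\kappa_\beta=\max_j\mathrm P(X\in\mathbf v_j)$ for every $\beta$.

Finally, let $X$ be uniform and let there be $k\ge2$ equal cells. Suppose that a respondent states $(0,1]$ with probability $t\in(0,1)$, and otherwise states the cell containing $X$. The matrix $A$ has the positive eigenvector $(\sqrt t,\sqrt{1-t}/k,\dots,\sqrt{1-t}/k)$, and Proposition 1 gives
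$$\kappa_0=t+\frac{1-t}k,\qquad\kappa_\infty=\frac1{t+(1-t)k}.$$
The ratio $\kappa_0/\kappa_\infty$ is about 3 for $t=1/2$, $k=10$, and it is unbounded in $k$. Moreover,
$$\kappa_\beta\longrightarrow\frac t{(1+\beta)^3}\qquad(k\to\infty).$$
For the lower bound, keep in $\sigma_1^2$ only the term belonging to $(0,1]$. For the upper bound, assign those respondents to $b=1$, and divide the others equally between $b=1$ and $b=2$. In this limit, assuming a Lipschitz mechanism reduces the required sample size by a factor of eight.

## 6 Concluding comments

We have found the exact local minimax risk for self-selected interval data with a freely designed second question. Three options give the parametric rate up to the factor $(\log n)^{3/2}$, while two do not. To first order, one pilot stage is as good as full sequential adaptation. The effect of informative censoring is the constant $\kappa_\beta$.

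The results are asymptotic, and the remainder terms decrease slowly. We make no claim about the procedure at moderate sample sizes. It also requires correct answers about intervals of width close to $n^{-1/2}$. Response errors, refusals and adaptation to an unknown $\beta$ are not treated.

## Appendix

We use Bernstein's inequality and the Gaussian concentration inequality in their standard forms (Boucheron et al. 2013). Symbols introduced within a proof are local to it.

### A.1 The allocation problem

*Proof of Proposition 1* (i) Let $c\ge0$ be a unit vector. By the Cauchy–Schwarz inequality,
$$\Big(\sum_hc_h\sqrt{p_h}\Big)^2\le\Big(\sum_h\frac{p_h}{\alpha_{1h}}\Big)\sum_hc_h^2\alpha_{1h}.$$
Integration gives $c^\top Ac\le\kappa_0$, so $\lambda_{\max}(A)\le\kappa_0$. Conversely, let $\lambda>\lambda_{\max}(A)$ and $c=(\lambda I-A)^{-1}\mathbf 1$. Then $c>0$ and $Ac\le\lambda c$. Hence $\alpha_{1h}=\sqrt{p_h}\sum_gc_g\sqrt{p_g}/(\lambda c_h)$ is an allocation, and it gives $\sum_hp_h/\alpha_{1h}=\lambda$.

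(ii) Since $\sum_h\sqrt{p_hr_h}=1$, we have
$$\Big(\sum_hp_h/\alpha_{1h}\Big)\Big(\sum_hr_h\alpha_{1h}\Big)\ge1.\tag{3}$$
By (3) and convexity of $z^{-1/2}$,
$$a_1\sigma_1+a_2\sigma_2\ge\Big(\sum_hr_h(\alpha_{1h}+\alpha_{2h})\Big)^{-1/2},$$
so $\kappa_\beta\ge\kappa_\infty$. Integrating an inequality $f\le\kappa\sum_hw_h\alpha_{2h}$ shows that $\kappa_\infty\ge1/M$.

Next, multiply nearly optimal allocations for $\kappa_0$ and $\kappa_\infty$ by $t$ and $1-t$. This gives
$$\sqrt{\kappa_\beta}\le\sqrt{a_1^3\kappa_0/t}+\sqrt{a_2^3\kappa_\infty/(1-t)}.$$
Choose $t$ and $1-t$ proportional to $a_1\kappa_0^{1/3}$ and $a_2\kappa_\infty^{1/3}$. Finally, $\alpha_{bh}=a_bf$ shows that all the constants are at most 1.

(iii) A value $\kappa$ is attainable exactly when supplies $w_h$, each distributed over the cells in $\mathbf u_h$, can meet the demands $\mathrm P(X\in\mathbf v_j)/\kappa$. By the supply–demand theorem (Gale 1957), this holds exactly when no set of cells demands more than the total supply that can reach it. □

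Let $V(p,r)$ denote the infimum in (1) for arbitrary bounded nonnegative *data* $p_h,r_h$ whose sums over $h$ are bounded away from zero.

**Lemma 1**

(i) *Suppose that $|\widetilde p_h-p_h|\le\eta^2$ and $|\widetilde r_h-r_h|\le\eta\sum_g\widetilde r_g$. Let $\sigma_b$ correspond to $(p,r)$ and an allocation $\alpha$. Let $\widetilde\sigma_b$ correspond to $(\widetilde p,\widetilde r)$ and the allocation (2). Then*
$$\widetilde\sigma_b^2\le(1+(M+1)\eta)(\sigma_b^2+M\eta).$$
*In particular, $V$ is continuous under uniform convergence.*

(ii) *If the data are constant on each of finitely many bins, then $V$ is attained by an allocation that is constant on these bins. If also $a_1a_2>0$ and $\sum_h\sqrt{p_hr_h}=1$, it can be chosen with $\sigma_1\ge\sigma_2$.*

(iii) *For data constant on bins, there are probability vectors $(c_h(I))_h$, vanishing where $p_h(I)=0$, such that every allocation constant on the bins satisfies*
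$$\max_I\Big\{a_1^{3/2}\Big(\sum_h\frac{c_h^2}{p_h}\alpha_{1h}\Big)^{-1/2}+a_2^{3/2}\Big(\sum_hr_h\alpha_{2h}\Big)^{-1/2}\Big\}\ge V(p,r).\tag{4}$$

*Proof* (i) We have
$$\sum_h\frac{\widetilde p_h}{\alpha_{1h}+\eta}\le\sum_h\frac{p_h}{\alpha_{1h}}+M\eta,\qquad\sum_h\widetilde r_h\Big(\alpha_{2h}+\eta\sum_g\alpha_{2g}\Big)\ge\sum_hr_h\alpha_{2h}.$$

(ii) By the Cauchy–Schwarz inequality, $(\sum p_h/\alpha_{1h})^{1/2}$ is the supremum of $(\sum c_h^2\alpha_{1h}/p_h)^{-1/2}$ over probability vectors $c$ supported where $p_h>0$. Hence $\sigma_1$, like $\sigma_2$, is convex and lower semicontinuous in $\alpha$. Averaging over bins therefore does not increase the objective, and a minimizer exists by compactness.

If $\sigma_1<\sigma_2$ on a bin, move mass there according to $d\alpha_{1h}/ds=-\alpha_{1h}$ and $d\alpha_{2h}/ds=\alpha_{1h}$. By (3),
$$\frac d{ds}(a_1\sigma_1+a_2\sigma_2)\le\frac{a_1}2\Big(\sigma_1-\frac{\sigma_2^3}{\sigma_1^2}\Big)<0$$
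as long as $\sigma_1<\sigma_2$. Since $\sigma_1$ grows without bound and $\sigma_2$ decreases, we reach $\sigma_1=\sigma_2$.

(iii) We may assume $a_1>0$. Let $\alpha^*$ be a minimizer, and take $c_h\propto p_h/\alpha^*_{1h}$ on each bin. The expression in braces is convex in $\alpha$. Direct differentiation shows that at $\alpha^*$ it has the same value and gradient as $a_1\sigma_1+a_2\sigma_2$. If (4) failed at some $\alpha$, the derivative in the direction $\alpha-\alpha^*$ would be negative on every bin where the value $V$ is attained. A short step in that direction would improve on $\alpha^*$, a contradiction. □

### A.2 Auxiliary lower bounds

For $\theta\in\mathbb R^K$, let $(S\theta)_i=\theta_1+\dots+\theta_{i-1}+\theta_i/2$, and let $\overline\theta$ be the mean of the coordinates. Put
$$\mathcal V_K=\Big\{\theta:\ \sum_i\theta_i=\sum_ii\theta_i=0\Big\}.$$
Note that $\overline{S\theta}=0$ for $\theta\in\mathcal V_K$.

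The next proof uses the multiscale second moment method for log-correlated fields (see Bolthausen et al. 2001; Kistler 2015). Here, however, only the trace of the precision matrix is known.

**Lemma 2** *Let $\xi$ be a centred Gaussian vector on $\mathcal V_K$ with precision $Q$, where $\operatorname{tr}Q\le T$. For every $y\in\mathbb R^K$,*
$$\mathrm E\max_i\{y_i+(S\xi)_i\}\ge\overline y+\Big(\frac{\sqrt2}\pi-o(1)\Big)\sqrt{\frac{K\log^3K}T},$$
*where $o(1)$ depends only on $K$ and tends to zero as $K\to\infty$.*

*Proof* Put $\ell=\log K$. By scaling and translation, assume $T=\ell$ and $\overline y=0$. With $G=\pi S\xi/\sqrt K$ and $y$ rescaled accordingly, we must show that $\mathrm E\max(y+G)\ge(\sqrt2-o(1))\ell$. By Jensen's inequality, decreasing the covariance can only decrease this expectation. We index the coordinates by $t=(i-\frac12)/K$, and write $\operatorname{av}$ for the average over $t$.

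*Step 1: frequency bands.* Fix a small $\epsilon>0$ and an integer $N$. Let $b=(K/\ell)^{1/N}$ and
$$\mathcal K_j=\{k\in\mathbb N:\ \ell^2b^{j-1}<k\le b^j\},\qquad j=1,\dots,N.$$
The vectors $e_k=\sqrt{2/K}\cos(\pi kt)$ are orthonormal, and so are the corresponding sine vectors. Summing the cosines gives
$$\frac{\pi Se_k}{\sqrt K}=\frac{\sqrt2\sin(\pi kt)}{\widetilde k},\qquad\widetilde k=\frac{2K}\pi\tan\frac{\pi k}{2K}=(1+o(1))k .$$
Extend $Q$ by zero on $\mathcal V_K^\perp$. Let $R^0$ be the matrix of this form on the vectors $\widetilde kk^{-1/2}e_k$, $k\in\bigcup_j\mathcal K_j$. Put $R=R^0+\epsilon I$. For large $K$,
$$\sum_kR_{kk}/k\le(1+2\epsilon)\ell,\qquad\|R^{-1}\|\le1/\epsilon .$$

Let $z\sim N(0,R^{-1})$. Let $u_j(t)$ have entries $\sqrt{2/k}\sin(\pi kt)$ for $k\in\mathcal K_j$ and zero otherwise, and put $G_j(t)=\langle u_j(t),z\rangle$. Since $\sum_j|u_j(t)|^2\le2\ell$, the field $\sum_jG_j$ has variance at most $2\ell/\epsilon$.

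Conditioned on $\sum_kz_k\widetilde kk^{-1/2}e_k\in\mathcal V_K$, this field has smaller covariance than $G$, because the precision has been increased and restricted to a subspace. Removing the conditioning adds an independent field of rank at most two and variance at most $2\ell/\epsilon$. Its expected supremum norm is $O(\sqrt\ell)$. We may therefore assume that $G=\sum_jG_j$.

*Step 2: typical points.* Parseval's identity gives, for every vector $v$,
$$\operatorname{av}\langle v,u_j(t)\rangle^2\le|v|^2/(\ell^2b^{j-1}).\tag{5}$$
Let $i<j$. Apply (5) to the at most $b^i$ columns of $R^{-1}$ indexed by $\mathcal K_i$. With the Cauchy–Schwarz inequality, this gives
$$\operatorname{av}\operatorname{Cov}(G_i(t),G_j(t))^2\le2/(\epsilon^2\ell).$$
Put $q_j=u_j^\top Ru_j$ and $q=\sum_jq_j$. Then $\operatorname{av}q=\sum_kR_{kk}/k\le(1+2\epsilon)\ell$.

Let $E_1$ be the set of $t\in[1/\ell,1-1/\ell]$ at which $q(t)\le\ell/\epsilon$ and all the above covariances are at most 1 in absolute value. By Markov's inequality, $E_1$ contains a proportion at least $1-2\epsilon$ of the points.

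On $E_1$, summation by parts gives
$$|u_j(t)|^2=\sum_{k\in\mathcal K_j}\frac{1-\cos2\pi kt}k=(1+o(1))\frac\ell N .$$
Also $\operatorname{Var}G_j\ge|u_j|^4/q_j$ by the Cauchy–Schwarz inequality, so on $E_1$ these variances are of exact order $\ell$.

Define $\gamma(t)=\sum_j(2\log b\cdot\operatorname{Var}G_j(t))^{1/2}$ on $E_1$, and $\gamma=0$ elsewhere. Then $\gamma=O(\ell)$. Since $\sum_jq_j^{-1/2}\ge N^{3/2}q^{-1/2}$, we have $\gamma\ge(\sqrt2-o(1))\ell^{3/2}q^{-1/2}$ on $E_1$. Jensen's inequality yields
$$\operatorname{av}(y+\gamma)\ge\mu:=(1-5\epsilon)\sqrt2\,\ell .$$

If $\max y\ge\mu-\epsilon\ell$, then $\mathrm E\max(y+G)\ge\mu-\epsilon\ell$, which suffices. Otherwise $E=\{y+\gamma\ge\mu-\epsilon\ell\}$ is contained in $E_1$. In that case $y+\gamma$ is bounded above by a constant times $\ell$, so the proportion of points in $E$ is bounded away from zero.

*Step 3: second moment.* For $t\in E$, let $A_t$ be the event that every $G_j(t)$ exceeds $\sqrt{2\log b}$ times its standard deviation. Put $Z=\operatorname{av}\mathbb 1_E(t)\mathbb 1_{A_t}$.

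If $s\le2N$ jointly Gaussian standard variables have correlations $O(1/\ell)$, comparison of densities shows that they all exceed $\sqrt{2\log b}$ with probability $b^{-s+o(1)}$. Hence $\mathrm EZ=b^{-N+o(1)}$.

For $t,t'\in E$, let $j(t,t')$ be the largest $j$ such that $|\operatorname{Cov}(G_i(t),G_j(t'))|>1$ for some $i$, or zero if there is none. Apply (5) with $v=R^{-1}u_i(t)$. For each $t$, the proportion of $t'$ with $j(t,t')=j$ is then at most $b^{1-j}$. For such a pair, the $2N-j$ variables
$$G_1(t),\dots,G_N(t),\ G_{j+1}(t'),\dots,G_N(t')$$
have correlations $O(1/\ell)$. Thus
$$\mathrm EZ^2\le\sum_{j=0}^Nb^{1-j}\,b^{-(2N-j)+o(1)}=b^{1-2N+o(1)} .$$
Consequently
$$\mathrm P\{\max(y+G)\ge\mu-\epsilon\ell\}\ge\mathrm P(Z>0)\ge b^{-1-o(1)}.$$

By Gaussian concentration, the maximum exceeds its mean by $x$ with probability at most $\exp(-\epsilon x^2/(4\ell))$. Therefore
$$\mathrm E\max(y+G)\ge\mu-\epsilon\ell-(2+o(1))\,\ell/\sqrt{\epsilon N}.$$
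Let $K\to\infty$, then $N\to\infty$, and then $\epsilon\to0$. □

The next lemma is a reverse form of the inequality of Hargé (2004). We prove it by stochastic localization (Eldan 2013; cf. Eldan and Lehec 2014) and claim no novelty for it.

**Lemma 3** *Let $\theta$ have mean $\theta_*$ and density $e^{-U}$ on a Euclidean space, where $U$ is twice continuously differentiable and $cI\preceq\nabla^2U\preceq Q$ for some $c>0$. Let $\xi\sim N(0,Q^{-1})$. Then $\mathrm E\varphi(\theta)\ge\mathrm E\varphi(\theta_*+\xi)$ for every convex Lipschitz $\varphi$.*

*Proof* After a linear change of variables, $Q=I$. Observe $t\theta$ plus an independent Brownian motion. The conditional mean of $\theta$ converges to $\theta$ in $L^2$, and the filtering equation gives
$$\theta-\theta_*=\int_0^\infty A_t\,dW_t.$$
Here $W$ is the innovation Brownian motion and $A_t$ is the conditional covariance. The conditional potential has Hessian at most $(1+t)I$, so $A_t\succeq(1+t)^{-1}I$ by the Cramér–Rao inequality.

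Put $D_t=(1+t)^{-1}A_t^{-1}$ and $D_t'=(I-D_t^2)^{1/2}$. With an independent Brownian motion $W'$, define
$$dB=D\,dW+D'dW',\qquad dB'=D'dW-D\,dW'.$$
These are independent Brownian motions, and
$$\theta-\theta_*=\int_0^\infty\frac{dB_t}{1+t}+\int_0^\infty A_tD_t'\,dB_t' .$$
The first integral is standard normal. The second is orthogonal to all stochastic integrals with respect to $B$. By martingale representation, it has conditional mean zero given $B$. Jensen's inequality completes the proof. □

**Lemma 4** *Let $K\le n$ and $\|\theta\|=\|\theta\|_\infty/(\tau\log n)$. Let $\mathcal N$ be the law $N(0,\tau^2I)$ on $\mathcal V_K$, and let $\mu_0$ be the probability measure proportional to*
$$\mathbb 1\{\|\theta\|\le1\}\prod_{i=1}^n(1+\langle z_i,\theta\rangle)\,\mathcal N(d\theta).$$
*Suppose that $|\langle z_i,\theta\rangle|\le\eta\le\frac12$ on its support, and that $\mu_0(\|\theta\|>\frac12)\le n^{-5}$. Let*
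$$T\ge K/\tau^2+(1-\eta)^{-2}\sum_i|z_i|^2,\qquad0<c\le(K\tau\log n)^{-1}.$$
*Then, uniformly in $y,\gamma\in\mathbb R^K$, as $K\to\infty$,*
$$\int\max_i\{|y_i+c(S\theta)_i|+\gamma_i\}\,d\mu_0\ge|\overline y|+\overline\gamma+c\Big(\frac{\sqrt2}\pi-o(1)\Big)\sqrt{\frac{K\log^3K}T}-O(n^{-3}).$$

*Proof* Extend $\log(1+t)$ from $[-\eta,\eta]$ to a function $\chi$ on $\mathbb R$, using its second-order Taylor polynomials at $\pm\eta$. Then $\chi$ is bounded above by an absolute constant, and $-(1-\eta)^{-2}\le\chi''<0$. Put
$$\mu(d\theta)=\exp\Big\{\sum_i\chi(\langle z_i,\theta\rangle)\Big\}\,\mathcal N(d\theta),\qquad g(s)=\mu(\|\theta\|\le s).$$
The measure $\mu$ is log-concave, so $g$ is log-concave (Prékopa 1973). Hence
$$g(n)/g(1)\le\{g(1)/g(\tfrac12)\}^{2n}=1+O(n^{-4}).$$
The Gaussian tail bound gives $g(1)\ge2^{-n-1}$ and $\int_{\|\theta\|>n}\|\theta\|\,d\mu\le e^{Cn-n^2}$. Therefore
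$$\int_{\|\theta\|>1}\|\theta\|\,d\mu=O(n^{-3})\,g(1).$$

The integrand in the lemma is convex and 1-Lipschitz for $\|\cdot\|$. Replacing $\mu_0$ by the normalization of $\mu$ thus changes the integral by $O(n^{-3})$. Now apply Lemma 3 on $\mathcal V_K$ with
$$Q=\tau^{-2}I+(1-\eta)^{-2}\sum_iz_iz_i^\top.$$
The vector $y+cS\theta_*$ has mean $\overline y$, because $\theta_*\in\mathcal V_K$. Bound each absolute value from below using the sign of $\overline y$, and apply Lemma 2. □

### A.3 Proofs of the results in Sect. 4

*Proof of Theorem 1* The upper bound follows from Theorem 2, proved below. We prove the lower bound for each fixed $\rho>0$. Fix a design and an estimator for each $n$; we may assume $0\le\widehat F\le1$. Suppose first that $\beta>0$.

*Step 1: the centre.* Partition the cells into finitely many bins $I$, not depending on $n$. Let $f$ be the binwise average of $f^0$. Let $w$ be a mixture of $w^0$ with a small multiple of the mechanism $\mathbb 1_{\mathbf u_h}/\sum_g\mathbb 1_{\mathbf u_g}$. Then $p_h=fw_h$ is bounded away from zero on $\mathbf u_h$. Put
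$$p_{hI}=\inf_Ip_h,\qquad r_{hI}=\sup_Iw_h/f .$$
By Lemma 1(i), we can arrange that $(f,w)\in\mathcal P_\beta(\rho/2)$, and that the value $V$ for these step data is arbitrarily close to $\sqrt{\kappa_\beta(P^0)}$. Let $c_h$ be the step functions given by Lemma 1(iii). It suffices to prove the lower bound $V$.

*Step 2: the prior.* Fix a small $\epsilon>0$, and let $K_b=\lfloor n^{(1-\epsilon)a_b/2}\rfloor$. We subdivide the bins three times.

- Divide each bin into $\lceil\log n\rceil$ equal *blocks* $B$. Discard those within distance $(\log n)^{-1/2}$ of a point $d_j$.
- Divide each remaining block into $K_1$ *windows* $W$ of length $\lambda_1$.
- The *core* of a window is its central part of length $(1-2\epsilon)\lambda_1$. Divide it into $K_2$ *pieces* of length $\lambda_2$.

The lengths $\lambda_b$ may depend on the bin.

Choose a smooth $\psi\ge0$ with compact support in $(0,1)$. We require it to be symmetric about $\frac12$ and constant on $[\epsilon,1-\epsilon]$, with $\int\psi^2=1$ and $\int\psi\ge1-2\epsilon$. Let $\psi_W$ be its copy on $W$, rescaled to have unit $L^2$ norm.

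The parameters are $\theta_B\in\mathcal V_{K_1}$ for each block and $\theta_W\in\mathcal V_{K_2}$ for each window. Define
$$g_1=\sum_B\sum_{W\subset B}\theta_{B,W}\,\psi_W,\qquad g_2=\lambda_2^{-1/2}\theta_{W,i}\ \text{ on piece }i\text{ of }W,$$
with $g_2=0$ elsewhere, and
$$p_h^\theta=(p_h+c_hg_1)(1+g_2/f).\tag{6}$$
The parameter spaces are thereby embedded isometrically as mutually orthogonal subspaces of $L^2(0,1)$. Denote the corresponding projections by $\Pi_B$ and $\Pi_W$.

Take all the vectors $\theta_B,\theta_W$ independent. Each has the law $N(0,\tau_b^2I)$ on its space, conditioned on $\|\theta\|_\infty\le\tau_b\log n$. Here $\tau_b^2=\log n/(n\lambda_b)$, with $b=1$ for blocks and $b=2$ for windows. On the support of this prior,
$$\|g_1\|_\beta=O\big(\lambda_1^{-1-\beta}n^{-1/2}\log^{3/2}n\big)\to0,\qquad\|g_2\|_\infty=O\big(\lambda_2^{-1}n^{-1/2}\log^{3/2}n\big)\to0 .$$
From (6),
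$$f^\theta=f+g_1+(1+g_1/f)g_2,\qquad w_h^\theta-w_h=\frac{(c_h-w_h)g_1}{f+g_1}.$$
Since $g_1$ is constant on each core, $f^\theta$ integrates to one. The mechanism does not involve $g_2$, and $g_1$ vanishes near the ends of the bins. Hence, for large $n$, the prior is supported on $\mathcal P_\beta(\rho)$, and $p_h^\theta=(1+o(1))p_h$ uniformly. From now on, expectations include the prior.

*Step 3: information.* Let $C_i$ be the answer of respondent $i$ to Qu2. For any sequential design, the likelihood is proportional to $\prod_i\int_{C_i}p^\theta_{H_i}$. Each factor is affine in any one of the vectors $\theta_B,\theta_W$ when the others are fixed. The conditional law of that vector, given the data and all other parameters, therefore has the form $\mu_0$ of Lemma 4 with $\eta=o(1)$.

The prior probability that $\|\theta\|>\frac12$ is at most $n^{-10}$ for large $n$. By Markov's inequality, the corresponding hypothesis of Lemma 4 fails with probability at most $n^{-5}$ for each vector. There are fewer than $n$ vectors.

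Put
$$\zeta_i=\sqrt{p_{H_i}}\,\mathbb 1_{C_i}\Big/\int_{C_i}p_{H_i}.$$
Write $h=H_i$. Up to a factor $1+o(1)$, the vector $z_i$ of Lemma 4 is
$$\Pi_B\Big[\frac{c_h(1+g_2/f)}{\sqrt{p_h}}\,\zeta_i\Big]\ \text{ for }\theta_B,\qquad\Pi_W\Big[\frac{p_h+c_hg_1}{f\sqrt{p_h}}\,\zeta_i\Big]\ \text{ for }\theta_W .$$
On a block in $I\cap\mathbf u_h$, each multiplier is uniformly within $o(1)$ of a constant. The squares of these constants are at most $c_h(I)^2/p_{hI}$ and $r_{hI}$, respectively. Hence there is a deterministic sequence $\eta_n\to0$, with $\eta_n\ge1/\log n$, such that the following are admissible values of $T$ for $B,W\subset I$:
$$T_B=\sum_i\frac{c_{H_i}(I)^2}{p_{H_iI}}\|\Pi_B\zeta_i\|_{L^2}^2+\eta_n\Big(n|B|+\sum_i\int_B\zeta_i^2\Big),$$
$$T_W=\sum_ir_{H_iI}\|\Pi_W\zeta_i\|_{L^2}^2+\eta_n\Big(n|W|+\sum_i\int_W\zeta_i^2\Big).$$
These quantities depend only on the data, and not on the parameters.

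Let $\Pi$ be the sum of all the projections. For any split of $\mathbf u_h$ into at most $m$ intervals $C$,
$$\sum_C\frac{\|\Pi(\sqrt{p_h}\,\mathbb 1_C)\|_{L^2}^2}{\int_Cp_h}\le\nu+o(1).\tag{7}$$
Indeed, each inner interval contributes at most 1. An outer interval contributes zero unless it meets a remaining block, and then $|C|\ge(\log n)^{-1/2}$. The projection $\Pi$ annihilates functions that are constant on blocks, and $C$ cuts at most one block. By uniform continuity of $\sqrt{p_h}$, the numerator is $o(|C|)+O(1/\log n)=o(|C|)$. This proves (7).

Define
$$\alpha_{1h}(I)=\frac1{n\nu|I|}\sum_i\sum_{B\subset I}\mathrm E\,\mathbb 1\{H_i=h\}\|\Pi_B\zeta_i\|_{L^2}^2,$$
and define $\alpha_{2h}(I)$ in the same way with windows. Condition on the parameters and the past, and use $p_h^\theta=(1+o(1))p_h$. This gives $\mathrm E\int\zeta_i^2\le m+o(1)$ and, by (7), $\int(\alpha_{1h}+\alpha_{2h})\le1+o(1)$. Consequently
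$$\sum_{B\subset I}\frac{\mathrm ET_B}{n\nu|I|}=\sum_h\frac{c_h(I)^2}{p_{hI}}\alpha_{1h}(I)+o(1),\qquad\sum_{W\subset I}\frac{\mathrm ET_W}{n\nu|I|}=\sum_hr_{hI}\,\alpha_{2h}(I)+o(1).\tag{8}$$

*Step 4: the two errors add.* Let $e_W$ be the average of $F^\theta-\widehat F$ over the midpoints of the pieces of $W$. At the $i$th midpoint, the only contribution of $g_2$ to $F^\theta$ is
$$(1+g_1/f)\sqrt{\lambda_2}\,(S\theta_W)_i,$$
and its average is zero. By the symmetry of $\psi$, for $W\subset B$,
$$e_W=y_W+\Big(\int\psi\Big)\sqrt{\lambda_1}\,(S\theta_B)_W,\tag{9}$$
where $y_W$ depends only on the data. Put
$$\gamma_W=(1-3\epsilon)\frac{\sqrt2}\pi\sqrt{\frac{|W|\log^3K_2}{T_W}},\qquad\gamma_B=(1-3\epsilon)\frac{\sqrt2}\pi\sqrt{\frac{|B|\log^3K_1}{T_B}} .$$
Both are at most 1 for large $n$. The condition on $c$ in Lemma 4 holds in the two applications below, since $\sqrt{\lambda_b}\,K_b\tau_b\log n\to0$.

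Let $W^*$ be the first window maximizing $|e_W|+\gamma_W$. It is determined by the data and the block parameters. On the event $\{W^*=W\}$, condition on everything except $\theta_W$. Apply Lemma 4 to the errors at the midpoints in $W$, with $\gamma=0$. Summing over $W$ gives
$$\mathrm E\|\widehat F-F^\theta\|_\infty\ge\mathrm E\max_W\{|e_W|+\gamma_W\}-O(n^{-3}).$$

Now fix a block $B$, restrict the maximum to $W\subset B$, and condition on everything except $\theta_B$. By (9) and Lemma 4,
$$\mathrm E\|\widehat F-F^\theta\|_\infty\ge\mathrm E\gamma_B+\frac1{K_1}\sum_{W\subset B}\mathrm E\gamma_W-O(n^{-3}).$$

Average over the remaining blocks in a bin $I$; they cover a fraction $1-o(1)$ of it. Use the convexity of $z^{-1/2}$, the relations (8), and $\log K_b\sim(1-\epsilon)a_b(\log n)/2$. For every $I$, the risk divided by $s_n$ is then at least
$$(1-O(\epsilon))\Big\{a_1^{3/2}\Big(\sum_h\frac{c_h(I)^2}{p_{hI}}\alpha_{1h}(I)+o(1)\Big)^{-1/2}+a_2^{3/2}\Big(\sum_hr_{hI}\alpha_{2h}(I)+o(1)\Big)^{-1/2}\Big\}-o(1).$$
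Every subsequential limit of $\alpha$ is an allocation. By (4), the lower limit of the normalized risk is at least $(1-O(\epsilon))V$. Let $\epsilon\to0$.

If $\beta=0$, set $g_2=0$ and $\gamma_W=0$, and let $e_W$ be the error at the midpoint of $W$. The first application of Lemma 4 is then unnecessary, and the rest is unchanged. □

*Proof of Corollary 1* The restricted neighbourhood lies in $\mathcal P_\beta(\rho)$ for every $\beta$. The upper bound follows from Theorem 2 and Proposition 1(ii) by letting $\beta\to\infty$.

For the lower bound, repeat the preceding proof with $a_1=0$, $K_1=1$ and $g_1=0$, omitting the second application of Lemma 4. No mixing is needed in Step 1, because $w_h^0>0$ on $\mathbf u_h$. Every law in (6) then has mechanism $w^0$. □

*Proof of Proposition 2* By continuity, some cell contains an interval on which each $w_h^0$ is either identically zero or bounded away from zero. Divide its middle third into $K$ equal intervals $B$.

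On each $B$, choose a function $g_B$ that is constant on each of $M+1$ equal parts and satisfies the $M$ linear conditions $\int g_Bw_h^0=0$. Normalize it so that $\|g_B\|_\infty=\min(\rho,\frac12\inf f^0)$. The law $P^B=(f^0+g_B,w^0)$ belongs to the neighbourhood. Its distribution function is at distance at least $c/K$ from $F^0$.

The law of $H$ is unchanged, and a split point outside $B$ does not distinguish $P^B$ from $P^0$. A split point inside $B$ contributes $O(K^{-2})$ to the Kullback–Leibler divergence, since the affected probabilities are bounded below and change by $O(1/K)$.

By the chain rule under $P^0$, the divergences for the $K$ alternatives sum to $O(n/K^2)$. One of them is therefore $O(n/K^3)$. Take $K$ to be a large multiple of $n^{1/3}$, and apply Pinsker's inequality and the two-point bound. □

*Proof of Theorem 2* Fix $\eta$ and a sufficiently small $\rho$. All estimates are uniform over $\mathcal P_\beta(\rho)$.

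*Step 1: the pilot stage.* Each dyadic relative frequency has variance $O(\log^2n/n)$, and each respondent contributes at most $O(n^{-1/2}\log^2n)$ to it. Apply Bernstein's inequality, a union bound and summation over the levels. With probability at least $1-1/n$,
$$\max_h\|\widetilde F_h-F_h\|_\infty\le\epsilon_n:=n^{-1/2}\log^5n .$$
The complementary event adds at most $1/n$ to the risk. We condition on an outcome of the dyadic questions that satisfies this bound.

For small $\rho$ and large $n$, Lemma 1(i) applies twice: from the data of $P^0$ to $(\widehat p,\widehat r)$, and from $(\widehat p,\widehat r)$ to the data of $P$. Let $\widehat\sigma_b$ belong to the chosen solution of the estimated problem, and put
$$\overline\sigma_b^2=(1+(M+1)\eta)(\widehat\sigma_b^2+M\eta).$$
These functions are constant on bins. For the true data and the allocation (2), we obtain
$$\sigma_b\le\overline\sigma_b,\qquad\overline\sigma_1\ge\overline\sigma_2\ge\sqrt\eta,\qquad a_1\overline\sigma_1+a_2\overline\sigma_2\le\sqrt{\kappa_\beta(P^0)}+C\sqrt\eta,\tag{10}$$
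where $C$ depends only on $M$. In particular, $D=\sum_h\alpha_{2h}w_h=a_2f/\sigma_2^2$ is bounded away from zero.

Write the equations for $\widehat w_{h,x}$ in powers of $(y-x)/\delta_*$, and divide them by $\delta_*$. With $F$ in place of $\widetilde F$, their matrix has eigenvalues bounded away from zero. With also $F_h$ in place of $\widetilde F_h$, the Taylor polynomial of $w_h$ solves them up to $O(\delta_*^\beta)$. By integration by parts, passing to the estimates changes each entry by $O(\epsilon_n/\delta_*)$. Since $\delta_*^{1+\beta}=n^{-1/2}$ and $\alpha_{2h}=O(J)$,
$$\sup_{N_x}|\widehat D_x-D|=O(J\epsilon_n/\delta_*).\tag{11}$$
The oscillation of $D$ on $N_x$ is $O(J\delta_*^{\min(\beta,1)})$. Hence, on $N_x$, the polynomial $\widehat D_x$ has total variation $O(n^{-c})$ for some $c>0$, and $D=(1+o(1))\widehat D_x(x)$.

*Step 2: bias.* For $x\in I=(l_I,r_I]$, let
$$F_{[\delta]}(x)=F(l_I)+\int_I\Psi\Big(\frac{x-y}\delta\Big)dF(y)=\int F([t]_I)\,\Psi'\Big(\frac{x-t}\delta\Big)\frac{dt}\delta .$$
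Then $F_{[\delta_2]}=F+O(\delta_2)$, and
$$F_{[\delta_2]}(x)=F_{[\delta_0]}(x)+\sum_b\int_I\Theta_b(x-y)\,dF(y).$$
The estimator $\widehat F_0$ is unbiased for $F_{[\delta_0]}$. By Hoeffding's inequality, its expected maximal error over the evaluation points is $O(n^{-1/2}\log^{5/4}n)=o(s_n)$.

For $y\in I$, integrate first over $T$ and then over $\Delta$. This gives a Calderón-type reproducing identity:
$$\mathrm E\{Z_b(x)\mid X=y,H=h\}=\alpha_{bh}(I)\int_{\delta_b}^{\delta_{b-1}}\Omega\Big(\frac{x-y}\delta\Big)\frac{d\delta}\delta=\alpha_{bh}(I)\,\Theta_b(x-y).$$
Thus $\mathrm EY_1(x)=\int_I\Theta_1(x-y)\,dF(y)$.

The function $\Theta_2$ has bounded total variation and is supported within $O(\delta_1)$ of zero. The difference $\mathrm EY_2(x)+\Gamma(x)-\int_I\Theta_2(x-y)\,dF(y)$ equals
$$\int_{N_x}\Theta_2(x-y)\frac{D(y)-\widehat D_x(y)}{\widehat D_x(x)}\,dF(y)+\int_{N_x}\Theta_2(x-y)\Big(1-\frac{\widehat D_x(y)}{\widehat D_x(x)}\Big)d(\widetilde F-F)(y).$$
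By (11), the first term is $O(J\epsilon_n\delta_1/\delta_*)=O(J/\sqrt n)$. By integration by parts, the second is $O(\epsilon_nn^{-c})$. The total bias is therefore $o(s_n)$.

*Step 3: variance.* Since $X$ lies in at most one $C_l$,
$$\mathrm E\,Z_b(x)^2\mathbb 1\{H=h\}=\frac{|I^+|}{|I|}\frac{\alpha_{bh}(I)\,\ell_b}{\nu^2}\sum_l\int_{\delta_b}^{\delta_{b-1}}\!\!\int_{I^+}\Big(\int_{C_l}p_h\Big)\,\omega\Big(\frac{x-t}\delta-l+\frac12\Big)^2dt\,\frac{d\delta}{\delta^3}.\tag{12}$$
By (10),
$$\sum_h\frac1{\alpha_{1h}}\int_{C_l}p_h\le\frac{\delta\,\overline\sigma_1^2}{a_1},\qquad\sum_h\alpha_{2h}\int_{C_l}p_h=\int_{C_l}fD\le\frac{\delta\,\overline\sigma_2^2}{a_2}\sup_{C_l}D^2.$$
For $b=2$, only intervals $C_l\subset N_x$ contribute to (12). Let $L=\frac12\log n$, so that $\ell_b\sim a_bL$. We obtain
$$\mathrm EY_b(x)^2\le(1+o(1))\,a_b\overline\sigma_b^2L^2\|\omega\|_{L^2}^2/\nu,\qquad|Y_b(x)|=O(\sqrt n),\qquad Y_1(x)Y_2(x)=0.\tag{13}$$

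Suppose that $x,x'$ lie in the same bin and $|x-x'|\le\delta_1$. The calculation (12) also applies to $Y_1(x)-Y_1(x')$, with $\omega$ replaced by a difference of two translates. That difference has squared $L^2$ norm $O(\delta_1^2/\delta^2)$, so
$$\mathrm E\{Y_1(x)-Y_1(x')\}^2=O(\log n).\tag{14}$$

*Step 4: the maximum.* Consider $N\le n$ centred main-stage averages whose summands are $O(\sqrt n)$ and have variance at most $v=O(\log^2n)$. Integrating Bernstein's tail bound shows that the maximum $\mathcal M$ of their absolute values satisfies
$$\mathrm E\Big(\mathcal M-\sqrt{2v\log(2N)/n}\Big)_+=o(s_n).\tag{15}$$

Let $G_b=\overline Y_b-\mathrm EY_b$. With maxima taken over the evaluation points, put
$$\mathcal M_1=\max\frac{|G_1|}{\overline\sigma_1},\qquad\mathcal M_2=\max\Big|\frac{G_1}{\overline\sigma_1}+\frac{G_2}{\overline\sigma_2}\Big|,\qquad s_n'=\frac{\sqrt2\,L^{3/2}\|\omega\|_{L^2}}{\sqrt{\nu n}}\le(1+\eta)s_n .$$
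By (13) and (15), $\mathrm E(\mathcal M_2-s_n')_+=o(s_n)$.

For $\mathcal M_1$, pass to a $\delta_1$-net in each bin. By (14) and (15), this costs $o(s_n)$ in expectation. The logarithm of the size of the net is $(a_1+o(1))L$, so $\mathrm E(\mathcal M_1-a_1s_n')_+=o(s_n)$.

We combine the two bounds as for a branching random walk with decreasing variance (cf. Fang and Zeitouni 2012). Because $\overline\sigma_1\ge\overline\sigma_2$,
$$|G_1+G_2|\le(\overline\sigma_1-\overline\sigma_2)\mathcal M_1+\overline\sigma_2\mathcal M_2 .$$
Moreover, $(\overline\sigma_1-\overline\sigma_2)a_1+\overline\sigma_2=a_1\overline\sigma_1+a_2\overline\sigma_2$. Hence (10) gives
$$\mathrm E\max|G_1+G_2|\le\Big(\sqrt{\kappa_\beta(P^0)}+C\sqrt\eta\Big)(1+\eta)s_n+o(s_n).$$
If $\beta=0$, the bound on $\mathcal M_1$ alone gives this inequality.

Truncation and running maxima do not increase the maximal error at the evaluation points. The extension to $(0,1]$ adds $O(n^{-1/2})$. Since $\kappa_\beta\le1$, the theorem follows after enlarging $C$. □
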